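# Optimal Sample Complexity of Learning Halfspaces from Ranked Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a halfspace in $\mathbb R^d$ from random examples that are labeled and also ranked by their signed distance to the boundary. Under a log-concave distribution, labels alone require $\Theta(d/\varepsilon)$ examples to reach error $\varepsilon$. With the ranking, the sample complexity was known to lie between $\Omega(1/\varepsilon)$ and $O(d/\varepsilon)$. We show that it is $\Theta(d+1/\varepsilon)$ for every log-concave distribution. For reliable learners, which may abstain but never err, it is $\Theta(d+d^{3/4}/\sqrt\varepsilon+1/\varepsilon)$. Both bounds are attained by linear programming, because the order of $n$ examples determines the normal vector to within $O(d/n^2)$. We also show that reliable active learning takes $\Theta(d\log(d/\varepsilon))$ queries, and that one learner is optimal in examples and queries simultaneously.

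## 1 Introduction

In this paper, we study linear classification when the annotator can compare examples as well as label them. A physician who can tell whether a patient needs treatment can often tell which of two patients needs it more. Such comparisons sort the training set by the latent score behind the labels. When patients are harder to obtain than opinions, we want to know how many examples the sorting saves.

Comparisons are known to save queries in active learning (Kane et al., 2017). Their effect on the number of examples is less well understood. Hopkins, Kane and Lovett (2020) showed that $\Omega(1/\varepsilon)$ examples remain necessary, while the best upper bound was the $O(d/\varepsilon)$ that labels already achieve. This leaves open whether a ranking saves any examples.

The goal of this paper is to close this gap for every log-concave distribution. We show that the costs of dimension and accuracy add instead of multiplying. For instance, error $O(1/d)$ requires order $d^2$ labeled examples, but $1.01d$ ranked examples suffice in high dimension.

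The gain comes from near ties. Among $n$ examples, about $nr$ have scores within $r$ of the threshold, whereas about $n^2r$ pairs have scores within $r$ of each other. The order of such a pair is sensitive to a rotation of the normal vector by an angle $r$. We select disjoint near ties by a rule that sees only coarsely rounded scores. Conditional on this selection, the pairs are independent and still spread out in all other directions, so $O(d)$ of them exclude every such rotation. This gives $r\approx d/n^2$, after which only a one-dimensional threshold remains to be learned.

In §2, we define the model and review earlier work. In §3, we state the results for passive learning. In §4, we extend them to active learning and to noisy answers. All proofs are in the appendices.

**Notations.** The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed, and $C_\eta$ may depend on $\eta$. We write $a\asymp b$ if $cb\le a\le Cb$. The Euclidean norm is $\|\cdot\|$, the angle between two vectors is $\angle(\cdot,\cdot)$, and $\operatorname{sgn}(0)=1$. Throughout, $d\ge2$, $0<\delta\le1/4$ and $L=\log(1/\delta)$.

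## 2 Problem Setup and Related Work

### 2.1 Problem Setup

Let $\mu$ be a distribution on $\mathbb R^d$ with a log-concave density. The target is an unknown function $f(x)=\langle w,x\rangle-b$ with $\|w\|=1$. A *ranked sample* consists of independent examples $X_1,\dots,X_n\sim\mu$, their labels $\operatorname{sgn}f(X_i)$, and the comparisons $\operatorname{sgn}(f(X_i)-f(X_j))$ for $i<j$.

A vector $v$ *disagrees* with $w$ on a pair $i<j$ if $\operatorname{sgn}\langle v,X_i-X_j\rangle\ne\operatorname{sgn}\langle w,X_i-X_j\rangle$. We write $V$ for the set of unit vectors that agree with all observed comparisons.

**Two learning criteria.** The error of a classifier $h$ is $\mu\{h\ne\operatorname{sgn}f\}$. Let $n_{\rm PAC}(\mu,\varepsilon,\delta)$ be the least $n$ for which some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for every target. The learner may be randomized and may know $\mu$.

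A *reliable* learner (Rivest and Sloan, 1988) outputs a classifier that, at every point, either gives the correct label or abstains. This must hold for every target and every sample. We define $n_{\rm rel}(\mu,\varepsilon,\delta)$ in the same way, with the mass of the abstention region in place of the error. Clearly $n_{\rm rel}\ge n_{\rm PAC}$.

**Log-concave distributions.** Both quantities are invariant under invertible affine maps. In all proofs we therefore take $\mu$ to be *isotropic*, with mean zero and identity covariance. We use the following published facts about such an $X\sim\mu$.

- **(F1)** The projection of $X$ onto any subspace of dimension at most 3 has density at least $c$ on the centered ball of radius $1/9$. One-dimensional projections have density at most 1 (Lovász and Vempala, 2007).
- **(F2)** Two-dimensional projections have density at most $Ce^{-c\|x\|}$ (Klivans et al., 2009).
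- **(F3)** $P(\|X\|>C(\sqrt d+t))\le e^{-t}$ for all $t\ge0$ (Paouris, 2006).
- **(F4)** For $n\le2d$, the matrix with rows $X_1,\dots,X_n$ has operator norm at most $C\sqrt d$ with probability at least $1-Ce^{-c\sqrt d}$ (Adamczak et al., 2010).
- **(F5)** The density of $X$ is at most $C^d$. This is the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024), in its equivalent form for log-concave densities (Ball, 1988; Klartag, 2006).

### 2.2 Related Work

**Learning from labels.** Long (1995) proved the lower bound $\Omega(d/\varepsilon)$ for the uniform distribution on the sphere. Balcan and Long (2013) obtained matching bounds for log-concave distributions.

**Learning with comparisons.** Kane et al. (2017) characterized the query complexity of comparisons through the inference dimension. Xu et al. (2017) used sorting to reduce the number of *labels* to that of a threshold problem, and Hopkins, Kane, Lovett and Mahajan (2020) treated reliable active learning with noise.

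The closest work is Hopkins, Kane and Lovett (2020), who studied the models above under distributional assumptions. Table 1 compares their bounds, and the classical $O(d/\varepsilon)$, with ours. Their upper bounds cover a wider class of distributions than log-concave ones.

*Table 1: Learning with comparisons at constant confidence.*

| Task | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| PAC, examples | $\Omega(1/\varepsilon)$ | $O(d/\varepsilon)$ | $\Theta(d+1/\varepsilon)$ |
| Reliable, examples | $\Omega(1/\varepsilon)$ | $\tilde O(d/\varepsilon)$ | $\Theta(d+d^{3/4}/\sqrt\varepsilon+1/\varepsilon)$ |
| Reliable, queries | $\Omega(d\log(1/\varepsilon))$ | $\tilde O(d\log^2(1/\varepsilon))$ | $\Theta(d\log(d/\varepsilon))$ |

**Recovering a direction from an ordering.** Generalization bounds for ranking based on U-statistics give rates no faster than $1/n$ (Clémençon et al., 2008). Jamieson and Nowak (2011) studied the number of queries needed to find a geometrically induced ranking. Nguyen et al. (2011) encoded a vector by the order of its $n$ frame coefficients, and observed in simulations that the mean squared error decays as $n^{-4}$.

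## 3 Learning from a Ranked Sample

### 3.1 Recovering the Direction

We first describe how near ties are selected. Fix a unit vector $e$ and an integer $J\ge1$, and divide $[0,1/20)$ into $J$ bins of equal length. Assign $X_i$ to the bin containing $\langle e,X_i\rangle$, if there is one. Within each bin, group the examples into disjoint pairs in order of their indices. List all pairs in order of their smaller index.

Let $T$ be the linear map that fixes $e$ and multiplies $e^\perp$ by $J$. It magnifies small angles near $e$ by a factor of about $J$.

**Lemma 1 (Pairing Lemma).** *There are constants $c_1,C_1$ with the following property. Let $\mu$ be isotropic and log-concave, and fix $e,w,J$. Let $m\ge C_1d$ and $N\ge C_1(m+\sqrt{mJ})$ be integers. With probability at least $1-e^{-c_1m}$, a sample of size $N$ produces at least $m$ pairs, and every $v\ne0$ with $\angle(Tv,Tw)\ge1/16$ disagrees with $w$ on at least $c_1m$ of the first $m$ pairs.*

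The proof is in Appendix A.1. In passive learning all comparisons are available, so the analysis may take $e=w$ although the learner does not know $w$. This gives part (a) of the next theorem.

**Theorem 2.** *Let $\mu$ be isotropic and log-concave.*

*(a) If $n\ge C(d+L)$, then with probability at least $1-\delta$,*
$$\sup_{v\in V}\|v-w\|\le C\,\frac{d+L}{n^2}.$$

*(b) If $0<\eta\le1$ and $n\ge(1+\eta)d$, then $\sup_{v\in V}\|v-w\|\le C_\eta/d$ with probability at least $1-C_\eta e^{-c\sqrt d}$.*

*(c) If $n\ge d$, then for every estimator $\hat w$ there is a target for which $\|\hat w-w\|\ge cd/n^2$ with probability at least $1/2$.*

The proof is in Appendix A.2. For part (b), we condition on the scores, sort the examples, and show that

- every projection orthogonal to $w$ has total variation of order $d$ along the sorted sequence, and
- a rotation by angle $t$ preserves the order only if the corresponding projection has total variation $O(1/t+\sqrt d)$.

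**Remark 3.** Integrating the tail bound in (a) gives $\mathbb E\sup_{v\in V}\|v-w\|^2\le Cd^2/n^4$ for $n\ge Cd$. Thus every consistent reconstruction from a Gaussian frame attains the $n^{-4}$ decay that Nguyen et al. (2011) observed for their recursive algorithm. By (c), this bound is optimal in both $n$ and $d$.

### 3.2 Sample Complexity

We use two learners.

- The *two-stage learner* splits the sample into two batches. It takes any $v$ consistent with the comparisons in the first batch. It then chooses $\hat b$ so that $\operatorname{sgn}(\langle v,x\rangle-\hat b)$ makes the fewest label mistakes on the second batch.
- The *version-space learner* predicts at $x$ if all targets consistent with the observations agree there, and abstains otherwise. This standard rule (El-Yaniv and Wiener, 2010) is reliable.

Both reduce to linear programming, and neither uses knowledge of $\mu$.

**Theorem 4.** *There is a universal $\varepsilon_0>0$ such that, for every log-concave $\mu$ and every $\varepsilon\le\varepsilon_0$,*
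$$n_{\rm PAC}\asymp d+\frac{\log(1/\delta)}{\varepsilon},\qquad n_{\rm rel}\asymp d+\frac{d^{3/4}}{\sqrt\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}.$$
*The two learners above attain the respective upper bounds.*

When the first term dominates, its constant is exactly one.

**Theorem 5.** *Fix $\delta$, and let $d\to\infty$ and $\varepsilon\to0$ along any sequence of log-concave distributions. If $d\varepsilon\to\infty$, then $n_{\rm PAC}/d\to1$. If $\sqrt d\,\varepsilon\to\infty$, then $n_{\rm rel}/d\to1$.*

Both theorems are proved in Appendix A.3. In the range of Theorem 5, a ranked sample is asymptotically as useful as the exact values $f(X_i)$, because the lower bound also holds when those values are revealed.

**Remark 6.** Some assumption on $\mu$ is necessary. Consider distributions on the origin and the standard basis vectors, with $f=2$ at the origin and $f=\pm1$ at each basis vector. The labels then determine the comparisons, so the $\Omega(d/\varepsilon)$ lower bound of Ehrenfeucht et al. (1989) applies unchanged.

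### 3.3 The Cost of Reliability

The middle term of $n_{\rm rel}$ is the largest when $\sqrt d<1/\varepsilon<d^{3/2}$. Its lower bound rests on the following lemma, which converts the volume of a set of indistinguishable targets into forced abstentions.

**Lemma 7.** *Let $\mu$ be isotropic and log-concave. Let $\mathcal K$ be a convex cone that covers a fraction $\rho^{d-1}>0$ of the unit sphere. Then*
$$\mu\{x:\langle v,x\rangle>0>\langle v',x\rangle\text{ for some }v,v'\in\mathcal K\}\ge c\min\{1,\sqrt d\,\rho\}.$$

The proof, in Appendix B.1, is a volume argument in the spirit of Milman and Pajor (1989). It is the only place where (F5) is used.

## 4 Extension to Active Learning and Noisy Answers

An active learner receives unlabeled examples and adaptively chooses which labels and comparisons to request. Applying Lemma 1 around the current estimate gives a learner that is optimal in both resources.

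**Theorem 8.** *Let $\mu$ be isotropic and log-concave, and let $\varepsilon\le\varepsilon_0$. There is a reliable active learner that uses*
$$O\big(d+d^{3/4}/\sqrt\varepsilon+1/\varepsilon\big)\text{ examples}\quad\text{and}\quad O\big(d\log(d/\varepsilon)\big)\text{ queries},$$
*and whose abstention mass is at most $\varepsilon$ with probability at least $3/4$. Neither bound can be improved in order, even if the other resource is unlimited.*

The proof is in Appendix A.4. The halving scheme follows margin-based active learning (Balcan et al., 2007; Balcan and Long, 2013), which Hopkins, Kane and Lovett (2020) applied to differences of examples for PAC learning. The saving in examples comes from searching for near ties among all pairs.

The additive dependence also survives noise. Suppose that each label and each comparison is flipped independently. The flip probability may depend on the example or pair concerned, and is at most $\beta<1/2$.

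**Theorem 9.** *In this noise model, $C_\beta(d\log d+\log(1/\delta)/\varepsilon)$ examples suffice for error at most $\varepsilon$ with probability at least $1-\delta$, for every log-concave $\mu$.*

The proof is in Appendix A.5. We make no claim about running time in Theorems 8 and 9, and we do not know whether the factor $\log d$ in Theorem 9 is needed.

## A Proofs of Main Results

### A.1 Proof of Lemma 1

**Number of pairs.** By (F1), each bin has probability between $c/J$ and $1/J$. Adding examples cannot decrease the number of pairs. We may therefore replace $N$ by a Poisson variable of mean $N/2$, at a cost of $e^{-N/6}$ in probability. The bin counts are then independent Poisson variables with means at least $\lambda=cN/J$.

A Poisson variable of mean $\lambda$ is a sum of $k=\lceil\lambda\rceil$ independent Poisson variables of mean $\lambda/k\le1$. Each summand is at least 2 with probability at least $(\lambda/k)^2/6$, and then contributes a pair. Hence the number of pairs dominates a binomial variable with mean at least
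$$\frac{J\lambda^2}{6(1+\lambda)}\ge c\min\{N^2/J,\,N\}\ge8m,$$
provided $C_1$ is large. By Chernoff's bound, the probability of fewer than $m$ pairs is at most $e^{-m}+e^{-N/6}\le2e^{-m}$.

**One pair.** Return to the sample of size $N$, and condition on the bin memberships of all examples. This fixes the pairs and leaves the examples independent. So the differences $A_1,\dots,A_m$ within the first $m$ pairs are independent.

Fix $v$ with $\angle(Tv,Tw)\ge1/16$. Let $E$ be a subspace of dimension $k=\min\{3,d\}$ containing $e,v,w$, with orthonormal coordinates whose first axis is $e$. Put $a=1/20$, so that $[0,a]^k$ lies in the ball of radius $1/9$.

By (F1), the projection onto $E$ of an example conditioned to lie in bin $I$ has density at least $cJ$ on $I\times[0,a]^{k-1}$. After we multiply the first coordinate by $J$, its density is at least $c$ on a cube of side $a$. This cube is the same for both members of a pair. Their projected and stretched difference $A'_l$ therefore has density at least $c^2(a/2)^k$ on the centered ball of radius $a/2$.

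For $u\in E$ we have $\langle Tu,A_l'\rangle=J\langle u,A_l\rangle$. The signs of $\langle Tv,\cdot\rangle$ and $\langle Tw,\cdot\rangle$ differ on a fraction at least $1/(16\pi)$ of that ball. Thus $v$ disagrees with $w$ on each pair with conditional probability at least a universal $p_0>0$.

**All directions.** Let $D(v)$ be the number of disagreements among the $m$ pairs. The sets $\{x:\operatorname{sgn}\langle v,x\rangle\ne\operatorname{sgn}\langle w,x\rangle\}$, indexed by $v$, have VC dimension at most $d$. Symmetrization requires only independence, and together with Sauer's lemma it gives
$$\mathbb E\sup_v\big(\mathbb ED(v)-D(v)\big)\le2\sqrt{2md\log(3m/d)}\le p_0m/4$$
for large $C_1$. By McDiarmid's inequality, the supremum exceeds $p_0m/2$ with probability at most $e^{-p_0^2m/8}$. Otherwise $D(v)\ge p_0m/2$ whenever $\angle(Tv,Tw)\ge1/16$. The lemma follows with $c_1=p_0^2/16$ and $C_1$ large enough. ∎

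### A.2 Proof of Theorem 2

**Part (a).** Let $m\ge C_1d$ and $n\ge2C_1m$. Apply Lemma 1 with $e=w$, $N=n$ and $J=\lfloor n^2/(4C_1^2m)\rfloor\ge1$. If $v$ is a unit vector with $\angle(Tv,w)<1/16$, then $\langle v,w\rangle>0$ and $\tan\angle(v,w)\le\tan(1/16)/J$, so $\|v-w\|\le1/J$. Hence, with probability at least $1-e^{-c_1m}$, all unit vectors $v$ satisfy
$$v\text{ disagrees with }w\text{ on fewer than }c_1m\text{ pairs}\ \Longrightarrow\ \|v-w\|\le 8C_1^2\,m/n^2.\tag{1}$$
Taking $m=\lceil C_1d+L/c_1\rceil$ proves (a).

**Part (b).** We may assume that $n=\lceil(1+\eta)d\rceil\le2d$, and that $d$ is large in terms of $\eta$. Let $z_i=\langle w,X_i\rangle$, let $\varphi$ be the density of $z_i$, and put $R=4/\sqrt\eta$.

By (F2), for every unit $u\perp w$, the conditional density of $\langle u,X_i\rangle$ given $z_i$ is at most
$$B(z_i)=\max\{1,\ Ce^{-c|z_i|}/\varphi(z_i)\},$$
and $\mathbb EB(z_i)\le C$. By Markov's inequality, $\prod_iB(z_i)\le C^d$ with probability at least $1-e^{-n}$.

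Let $k$ be the number of examples with $|z_i|\le R$. Since $P(|z_i|>R)\le\eta/16$, Hoeffding's inequality gives $k\ge(1-\eta/8)n$ with probability at least $1-e^{-c\eta^2d}$. In that case $k-1\ge(1+\eta/2)d$.

Condition on values $z_1,\dots,z_n$ for which both events hold. List these $k$ examples as $Y_1,\dots,Y_k$ in increasing order of score, and define the seminorm
$$\operatorname{TV}(u)=\sum_{l<k}|\langle u,Y_{l+1}-Y_l\rangle|.$$
The $Y_l$ are conditionally independent. For a fixed unit $u\perp w$, the $k-1$ increments $\langle u,Y_{l+1}-Y_l\rangle$ therefore have joint density at most $\prod_iB(z_i)$. The volume formula for an $\ell_1$ ball gives, for $0<s\le1$,
$$P\big(\operatorname{TV}(u)\le sd\mid z_1,\dots,z_n\big)\le C^d\frac{(2sd)^{k-1}}{(k-1)!}\le C^ds^{(1+\eta/2)d}.$$

On the event in (F4), we have $\max_i\|X_i\|\le C\sqrt d$ and $\operatorname{TV}(u)\le2\sum_i|\langle u,X_i\rangle|\le C_2d\|u\|$ for all $u$. Take an $s/(2C_2)$-net of the unit sphere of $w^\perp$ with at most $(6C_2/s)^d$ points. The probability that some net point has $\operatorname{TV}\le sd$ is at most $(Cs^{\eta/2})^d$, which is at most $e^{-d}$ for a suitable $s=s(\eta)$. Thus, with the probability claimed in (b),
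$$\operatorname{TV}(u)\ge sd/2\quad\text{for every unit }u\perp w.\tag{2}$$

Put $t=32R/(sd)$, and suppose that some $v\in V$ has $\angle(v,w)>\arctan t$. The consistent vectors form a convex cone that contains $w$ and not $-w$. So this cone contains $w+tu$ for some unit $u\perp w$. Consistency gives
$$\langle u,Y_{l+1}-Y_l\rangle\ge-\langle w,Y_{l+1}-Y_l\rangle/t,$$
so the negative increments have total size at most $2R/t$. It follows that
$$\operatorname{TV}(u)\le4R/t+\langle u,Y_k-Y_1\rangle\le sd/8+C\sqrt d.$$
This contradicts (2) for large $d$. Hence $\|v-w\|\le t$ for all $v\in V$.

**Part (c).** The following count holds whenever $n>d/2$. Take $b=0$ and $w$ uniform on the sphere, and fix the examples and the learner's randomness. The observations are the signs of $H=n(n+1)/2\ge d-1$ linear functionals of $w$. Up to a null set, these divide $\mathbb R^d$ into at most
$$2\sum_{i<d}\binom{H-1}{i}\le Q:=2\Big(\frac{3H}{d-1}\Big)^{d-1}$$
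convex cones (Cover, 1965), and
$$\rho:=(2Q)^{-1/(d-1)}\ge\frac{d}{24n^2}.\tag{3}$$
The estimator takes at most $Q$ values. A ball of radius $\rho$ covers at most a fraction $\rho^{d-1}$ of the unit sphere, by monotonicity of surface area for convex bodies. So $P(\|\hat w-w\|\le\rho)\le1/2$ on average over $w$, and hence for some $w$. ∎

### A.3 Proofs of Theorems 4 and 5

We need three further lemmas. In all of them $\mu$ is isotropic and log-concave.

**Lemma 10.** *Fix a unit vector $v$ with $\|v-w\|\le r$. Draw $N$ examples whose labels have noise at most $\beta\in[0,1/2)$ as in §4. Let $\hat b$ minimize the number of mistakes of $\operatorname{sgn}(\langle v,x\rangle-\hat b)$ on them. With probability at least $1-\delta$, this classifier has error at most $C_\beta(r+L/N)$.*

**Lemma 11.** *Suppose that $V$ lies within distance $r$ of a unit vector $e$, and draw $N$ fresh examples. Given $e$, one can make $\lceil\log_2(N+1)\rceil$ label queries so that, with probability at least $1-\delta$, the version-space learner has abstention mass at most*
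$$C\big(r(\sqrt d+\log N+L)+L/N\big).$$

**Lemma 12.** *If $0<\eta<1$ and $n\le(1-\eta)d$, then for every learner there is a target for which the error is at least $c\sqrt\eta$ with probability at least $3/8$. This holds even if the values $f(X_i)$ are revealed.*

**Upper bounds in Theorem 4.** Use two batches of size $n\ge C(d+L)$, and allow failure probability $\delta/2$ for each. By Theorem 2(a), the first batch confines $V$ to within distance $r=C(d+L)/n^2\le C/n$ of $w$. This covers every consistent choice of $v$, so the learner need not work in isotropic coordinates. Lemma 10 with $\beta=0$ gives error at most $CL/n$, which proves the bound on $n_{\rm PAC}$.

For $n_{\rm rel}$, apply Lemma 11 with $e=w$. The passive learner has all the labels, so it does not need to know $e$. Its abstention mass is at most
$$C\Big(\frac{(d+L)(\sqrt d+\log n+L)}{n^2}+\frac Ln\Big)\le C\Big(\frac{d^{3/2}}{n^2}+\frac Ln\Big).$$
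Here we used $d+L\le n$ and $d\log n\le d^{3/2}+\log^3n$. This proves the bound on $n_{\rm rel}$.

**Lower bounds in Theorem 4.** For small $\varepsilon_0$, Lemma 12 with $\eta=1/2$ gives $n_{\rm PAC}>d/2$.

Next, take two targets with the same $w$ whose boundaries enclose a slab of mass $3\varepsilon$. With probability $(1-3\varepsilon)^n\ge e^{-6\varepsilon n}$, no example falls in the slab, and the two targets give identical observations. No classifier has error at most $\varepsilon$ for both. Hence $2\delta\ge e^{-6\varepsilon n}$, which gives $n_{\rm PAC}\ge L/(12\varepsilon)$. Both bounds also apply to $n_{\rm rel}$.

For the middle term, we may assume $n>d/2$ and use the cones from the proof of Theorem 2(c). The cones that each cover less than a fraction $1/(2Q)=\rho^{d-1}$ of the sphere cover at most half of it in total. So with probability at least $1/2$, the uniform target lies in a cone that covers at least a fraction $\rho^{d-1}$.

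A reliable learner must abstain wherever two targets in this cone give different labels. By Lemma 7 and (3), its abstention mass is then at least $c\min\{1,d^{3/2}/n^2\}$. For small $\varepsilon_0$, this forces $n\ge cd^{3/4}/\sqrt\varepsilon$. ∎

**Proof of Theorem 5.** Fix $\eta\in(0,1)$. Since $\varepsilon\to0$, Lemma 12 shows that eventually $n_{\rm rel}\ge n_{\rm PAC}>(1-\eta)d$.

Conversely, use batches of sizes $\lceil(1+\eta)d\rceil$ and $\lceil\eta d\rceil$. By Theorem 2(b), the first batch gives $r=C_\eta/d$ with probability $1-o(1)$. Apply Lemmas 10 and 11 to the second batch with failure probability $\delta/2$. They give error at most $C_{\eta,\delta}/d$ and abstention mass at most $C_{\eta,\delta}/\sqrt d$. Under the respective hypotheses, these are eventually smaller than $\varepsilon$. Now let $\eta\to0$. ∎

### A.4 Proof of Theorem 8

**Initialization.** Draw $\lceil Cd\rceil$ examples and sort them with $O(d\log d)$ comparisons. Sorting determines all comparisons in the batch, up to ties that only add boundary points to $V$. By Theorem 2(a), for large $C$ we obtain $\operatorname{diam}V\le1/(2d)$ with probability at least $1/2$. The learner knows $V$, and repeats this step with fresh examples until the bound holds.

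**Halving.** Suppose that $\operatorname{diam}V\le1/(2J)$ for an integer $J\ge d$. Choose $e\in V$ and $m=\lceil C_1d+1/c_1\rceil$. Draw $\lceil C_1(m+\sqrt{mJ})\rceil=O(\sqrt{dJ})$ fresh examples, and compare the first $m$ pairs from §3.1 if they exist. With probability at least $1/2$, Lemma 1 gives $\angle(Tv,Tw)<1/16$ for every surviving $v$.

Each $v\in V$ is a positive multiple of $e+h_v$, where $h_v\perp e$ and $\|h_v\|\le1/J$. So $Tv$ is a positive multiple of $e+Jh_v$, and makes an angle at most $\pi/4$ with $e$. Central projection from this spherical cap onto $e+e^\perp$ is 2-Lipschitz with respect to angle. Therefore
$$\|v-w\|\le\|h_v-h_w\|\le\frac2J\angle(Tv,Tw)\le\frac1{8J},$$
and $\operatorname{diam}V\le1/(4J)$. Repeat the step until this bound holds, and then double $J$.

**Total cost.** Start at $J=d$, and stop once $1/(2J)\le r$, where $r=c\varepsilon/(\sqrt d+\ell)$ and $\ell=\log(1/\varepsilon)$. Each stage takes at most two attempts in expectation. The expected number of queries is thus $O(d\log d+d\log(1/r))=O(d\log(d/\varepsilon))$. The batch sizes grow geometrically, so the expected number of examples is
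$$O\big(d+\sqrt{d/r}\big)=O\big(d+d^{3/4}/\sqrt\varepsilon+1/\varepsilon\big),$$
where we used $d\ell\le d^{3/2}+\ell^3$.

Abort and abstain everywhere if either cost is about to exceed 16 times the bound on its expectation. By Markov's inequality, this happens with probability at most $1/8$. Otherwise, apply Lemma 11 with $e\in V$, $N=\lceil C/\varepsilon\rceil$ and $\delta=1/8$. The resulting learner is always reliable, and it succeeds with probability at least $3/4$.

**Lower bounds.** The bound on examples follows from Theorem 4. For a learner with at most $q$ queries, take $b=0$ and $w$ uniform, and fix the examples and the learner's randomness. The answers divide the targets into at most $2^q$ convex cones. With probability at least $1/2$, the cone containing $w$ covers at least a fraction $2^{-q-1}$ of the sphere. Lemma 7 then requires
$$\varepsilon\ge c\min\{1,\ \sqrt d\,2^{-(q+1)/(d-1)}\}.$$
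For small $\varepsilon_0$, this gives $q\ge cd\log(d/\varepsilon)$. ∎

### A.5 Proof of Theorem 9

Put $\gamma=1-2\beta$ and use two batches of size $n$. Let $v$ be a unit vector that contradicts the fewest noisy comparisons in the first batch.

Given the examples, vectors induce at most $n^{2d}$ comparison patterns, by Sauer's lemma. Consider a pattern that disagrees with $w$ on $D$ pairs. By Hoeffding's inequality, it fits the noisy answers at least as well as $w$ with probability at most $e^{-\gamma^2D/2}$. Hence, with probability at least $1-\delta/4$, the vector $v$ disagrees with $w$ on at most $4(d\log n+L)/\gamma^2$ pairs.

Apply (1) with $m=\lceil C_\beta(d\log n+L)\rceil$, chosen so that $c_1m$ exceeds this number, $m\ge C_1d$, and $e^{-c_1m}\le\delta/4$. The condition $n\ge2C_1m$ holds once $n\ge C_\beta(d\log d+L)$, with a larger constant. We obtain $\|v-w\|\le Cm/n^2\le C/n$. Lemma 10, applied to the second batch with failure probability $\delta/2$, gives error at most $C_\beta L/n$. ∎

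## B Proofs of Lemmas

### B.1 Proof of Lemma 7

Let $\omega\le(C/\sqrt d)^{d-1}$ be the volume of the unit ball in $\mathbb R^{d-1}$. A spherical cap of angular radius $\pi/4$ has area at least $\omega\,2^{-(d-1)/2}$. By averaging over its center, there is a unit vector $e$ whose cap meets $\mathcal K$ in area at least $\omega(\rho/\sqrt2)^{d-1}$.

Radial projection from $e+e^\perp$ onto the sphere is 1-Lipschitz. So the convex set
$$K_0=\{h\perp e:\|h\|\le1,\ e+h\in\mathcal K\}$$
has volume at least $\omega(\rho/\sqrt2)^{d-1}$. Let $h_0$ be its centroid, let $K=K_0-h_0$, and let $K^\circ$ be the polar of $K$ in $e^\perp$. The Blaschke–Santaló inequality for a body with centroid at the origin states that $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega^2$. Hence
$$\operatorname{vol}K^\circ\le\big(C/(\sqrt d\,\rho)\big)^{d-1}.$$

Write $z=\langle e+h_0,x\rangle$, and let $x_\perp$ be the projection of $x$ onto $e^\perp$. The map $x\mapsto(z,x_\perp)$ preserves volume. Suppose that $|z|\le t$ and $x_\perp\notin tK^\circ\cup(-tK^\circ)$. Then there are $h,h'\in K$ with $\langle h,x_\perp\rangle>t$ and $\langle h',x_\perp\rangle<-t$. The vectors $v=e+h_0+h$ and $v'=e+h_0+h'$ belong to $\mathcal K$ and satisfy $\langle v,x\rangle>0>\langle v',x\rangle$.

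Since $1\le\|e+h_0\|\le\sqrt2$, (F1) gives $\mu\{|z|\le t\}\ge c_3t$ for $t\le1/9$. By (F5), the excluded part of this slab has mass at most
$$C^d\cdot2t\cdot2t^{d-1}\operatorname{vol}K^\circ\le Ct\Big(\frac{Ct}{\sqrt d\,\rho}\Big)^{d-1}.$$
Take $t=c\min\{1,\sqrt d\,\rho\}$ with $c$ small. Since $d-1\ge1$, the last bound is at most $c_3t/2$. The remaining mass is at least $c_3t/2$. ∎

### B.2 Proof of Lemma 10

Let $\nu$ be the error of $\operatorname{sgn}(\langle v,x\rangle-b)$. Project onto a plane containing $v$ and $w$. There the error region lies in $\{x:|\langle w,x\rangle-b|\le r\|x\|\}$, which meets the annulus $j-1\le\|x\|<j$ in area at most $4rj^2$. Summing over $j\ge1$ with (F2) gives $\nu\le Cr$.

Let $K$ be the number of examples in this error region. Since $\mathbb Ee^K\le e^{2N\nu}$, we have $K\le2(N\nu+L)$ with probability at least $1-\delta/4$.

Condition on the examples, and put $\gamma=1-2\beta$. Moving the threshold from $b$ past $k$ examples in a given direction changes the number of mistakes by a sum of $k$ independent signs. This sum has mean at least $\gamma k-2K$. For $k\ge4K/\gamma$, it is nonpositive with probability at most $e^{-\gamma^2k/8}$.

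Let $k_0=\lceil C_\beta(N\nu+L)\rceil$ with $C_\beta$ large, and sum over $k\ge k_0$ and both directions. Outside a further event of probability $\delta/4$, fewer than $k_0$ examples lie between the thresholds $b$ and $\hat b$.

On each side of the hyperplane $\langle v,x\rangle=b$, consider the adjacent slab of mass $2k_0/N$, if that side has so much mass. Each such slab contains at least $k_0$ examples, except with probability $e^{-k_0/4}\le\delta/4$. So the mass between the two thresholds is at most $2k_0/N$, and the error is at most $\nu+2k_0/N$. ∎

### B.3 Proof of Lemma 11

By (F3), there is $M\le C(\sqrt d+\log N+L)$ with $P(\|X\|>M)\le\delta/(4N)$. Except with probability $\delta/4$, all $N$ examples have norm at most $M$.

Sort the examples by $y(x)=\langle e,x\rangle$. Add a negative sentinel at $-\infty$ and a positive one at $+\infty$. Bisection, with the stated number of queries, finds consecutive elements $X^-$ and $X^+$ with labels $-1$ and $+1$.

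Since $w\in V$, we have $|f(x)-(y(x)-b)|\le rM$ whenever $\|x\|\le M$. Thus $y(X^-)<b+rM$ and $y(X^+)\ge b-rM$. Because the two elements are consecutive, $y(X^+)$ is at most the first value above $b+rM$ in the sorted list. Likewise, $y(X^-)$ is at least the last value below $b-rM$.

The mass between $b+rM$ and the next value in the list exceeds $2L/N$ with probability at most $e^{-2L}\le\delta/4$. The same holds below $b-rM$. Outside these events, (F1) gives
$$\mu\{y(X^-)\le y(x)\le y(X^+)\}\le2rM+4L/N.$$

If $\|x\|\le M$ and $y(x)>y(X^+)+2rM$, then $\langle v,x-X^+\rangle>0$ for every $v\in V$. So every consistent target labels $x$ positive. The symmetric statement holds below $y(X^-)-2rM$. The abstention mass is therefore at most $6rM+4L/N+\delta/(4N)$. ∎

### B.4 Proof of Lemma 12

Let $g\sim N(0,I_d)$ be independent of the examples, and take $w=g/\|g\|$ and $b=0$. Let $g_\perp$ be the projection of $g$ onto the orthogonal complement of the span of the examples. This complement has dimension $k\ge\eta d$. Put $w'=(g-2g_\perp)/\|g\|$. Given the examples, $w$ and $w'$ are exchangeable, and they assign the same value to every example.

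Markov's inequality gives $P(\|g\|^2>8d)\le1/8$. The chi-squared bound $P(\chi_k^2\le kx)\le(ex)^{k/2}$ gives $P(\|g_\perp\|^2<k/200)\le1/8$. So $\|w-w'\|\ge\sqrt\eta/20$ with probability at least $3/4$.

On this event, apply (F1) in a plane containing $w$ and $w'$. It shows that the two halfspaces differ on a set of mass at least $c\sqrt\eta$. The learner's output is the same for both targets, so its error is at least $c\sqrt\eta/2$ for one of them. By exchangeability, this happens for $w$ with probability at least $3/8$. Averaging over $w$ gives a fixed target with the same property. ∎
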